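# How Large Can a Simulation Model Be? Sharp Thresholds for Empirical Likelihood under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals under nonparametric input uncertainty for a simulation model that has $m$ input distributions, uses $T$ variates from each per run, and is fitted to $n$ observations from each. The empirical likelihood interval of Lam and Qian uses one degree of freedom and has been justified for fixed $m$ and $T$. After a change in how the data are fed to the simulator, which has no effect when $T=1$, we bound its coverage error nonasymptotically. For probabilities of monotone events, we determine exactly when it remains uniformly valid and keeps its usual length. With arbitrary input distributions the condition is $mT^2=o(n\log^2m)$. If every input takes its smallest and largest values with probability bounded below, the condition is $T\log(mT)=o(n)$, which permits $e^{o(n)}$ inputs. When the relevant condition fails, no method gives uniformly valid intervals of the usual order of length.

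## 1. Introduction

A simulation model of a supply chain, a project network or an engineered system can contain thousands of input distributions, each fitted to a modest sample. A confidence interval (CI) for its output has to absorb the estimation errors of all of them. The standard guarantees for such CIs hold the model fixed and let the samples grow, so they do not say whether the available data suffice for a model of a given size.

Lam and Qian (2017) make this question concrete. They minimize and maximize the performance measure over probability weights on the data, subject to a single empirical likelihood (EL) constraint. The constraint is calibrated by a chi-square distribution with one degree of freedom, whatever the number $m$ of inputs. Their proof fixes $m$ and the run lengths, and assumes that the influence function is non-degenerate. They also remark that degeneracy has not been seen in the simulation literature. We ask how far one degree of freedom carries, and why degeneracy is not seen.

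Both answers come from monotonicity, a property of the queue and the activity networks in their experiments and of every coherent reliability system. For the probability of a monotone event, bounded away from 0 and 1, we obtain the following necessary and sufficient conditions.

| Input distributions | $T=1$ | General $T$ |
|---|---|---|
| Arbitrary | $m=o(n\log^2n)$ | $mT^2=o(n\log^2m)$ |
| Mass at least $q$ at each end of the range, arbitrary in between ($q>0$ fixed) | $\log m=o(n)$ | $T\log(mT)=o(n)$ |

Under these conditions the EL interval has asymptotically exact coverage and the length of the oracle normal interval, uniformly over all such models. Otherwise no procedure is uniformly valid with a length that is, with probability tending to one, within a constant factor of the oracle length. For bounded $T$ we also find the exact condition when $q$ tends to zero, which connects the two rows.

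Our main technical contribution is an inequality behind the second row. The usual argument bounds the linearization error using the variance of a single run. In a large model that bound can exceed the width of the CI by an exponential factor. We show that for monotone models the linearization error is controlled by the linear term itself, at a cost logarithmic in the size of the model.

Section 2 reviews related work. Section 3 states the procedure and the main results, and Section 4 develops the supporting theory. Section 5 describes the models that make the thresholds sharp. Proofs are in the Appendix.

## 2. Related Literature

Three lines of work are relevant. The first is input uncertainty. The delta method and the bootstrap are studied by Cheng and Holland (1997) and Barton and Schruben (2001). Lam and Qian (2017) adapt EL (Owen 2001) to this problem, and we use their optimization and their three-step algorithm. Later work lowers the simulation cost (Lam and Qian 2022), derives higher-order corrections (He and Lam 2021), and treats infinite horizons (Fan and Glynn 2026). These results concern a fixed model. In reliability, Madansky (1965) and Myhre and Saunders (1968) give chi-square limits for a fixed system with binary components. Their interval coincides with ours when $T=1$ and each sample contains both outcomes. Li (2026) studies the computation of exact limits.

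The second line is inference in growing dimension. Hjort et al. (2009) let the number of EL constraints grow. For parametric models with $m$ strata of size $n$, the general condition for chi-square calibration of the profile likelihood is $m=o(n)$ (Sartori 2003). Normal approximations for multi-sample U-statistics and those of growing order appear in Chen and Shao (2007), Peng et al. (2022) and Ritzwoller and Syrgkanis (2024). They need the variance of the linear projection to be sufficiently large relative to that of the kernel. Our Theorem 1 is a result of that kind for the optimization-based CI. Theorem 2(ii) holds where that requirement fails.

The third line is the analysis of Boolean functions. We use Keller's (2011) version of the influence inequalities of Kahn et al. (1988) and Talagrand (1994), and the tribes function of Ben-Or and Linial (1990). On the discrete cube, Talagrand (1996) bounds the second-order coefficients of a monotone function by its first-order ones. Benjamini et al. (1999) and Keller and Kindler (2013) treat higher orders, the latter also for biased coins. Proposition 5 is a counterpart of these inequalities for input distributions that are arbitrary between their endpoints. Its proof borrows the entropy argument of Impagliazzo et al. (2014), and the idea of Eldan and Gross (2022) of applying a second-order inequality at a random product measure. We are not aware of an earlier use of these tools for input uncertainty.

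## 3. Optimization-based Confidence Intervals for Large Models

### 3.1. Problem Setting

The target is
$$Z^*=\mathbb E[h(\mathbf X_1,\ldots,\mathbf X_m)],\qquad \mathbf X_i=(X_i(1),\ldots,X_i(T_i)),$$
where all variates are independent and $X_i(t)\sim P_i$. We observe independent samples $X_{i,1},\ldots,X_{i,n_i}$ from the unknown $P_i$. We take $n_i$ to be a multiple of $T_i$, which costs fewer than $T_i$ observations. Define
$$G_i(x)=\sum_{t=1}^{T_i}\big(\mathbb E[h\mid X_i(t)=x]-Z^*\big),\qquad S=\sum_{i,j}\frac{G_i(X_{i,j})}{n_i},\qquad \sigma_I^2=\sum_i\frac{\operatorname{Var}G_i}{n_i}.$$
Here $G_i$ is the influence function and $\sigma_I^2=\operatorname{Var}S$ is the input-induced variance. We also write
$$v=\operatorname{Var}h,\quad s^4=\mathbb E(h-Z^*)^4,\quad \kappa^2=\sum_i\frac{\mathbb EG_i^4}{n_i^3},\quad b=\min_i\frac{n_i}{T_i},\quad M=\sum_iT_i.$$
Fix $\alpha\in(0,1/2)$, and let $z$ be the $1-\alpha/2$ standard normal quantile. The oracle normal interval has length $2z\sigma_I$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\alpha$.

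### 3.2. Main Procedure

Split sample $i$ into $T_i$ equal *piles*. There are $M$ piles in all. A pile $a$ from sample $i$ contains $b_a=n_i/T_i$ observations $Y_{a,1},\ldots,Y_{a,b_a}$.

A *run under weights* $\mathbf w=(w_{a,j})$ draws one index $J_a$ from each pile, independently, with $\mathbb P(J_a=j)=w_{a,j}$. It puts the $T_i$ selected observations of each input in uniformly random order and evaluates $h$. Let $Z(\mathbf w)$ be the mean output given the data, and set
$$\mathscr L=\min_{\mathbf w\in\mathcal U_\alpha}Z(\mathbf w),\qquad \mathscr U=\max_{\mathbf w\in\mathcal U_\alpha}Z(\mathbf w),\tag{1}$$
$$\mathcal U_\alpha=\Big\{\mathbf w>0:\ -2\sum_{a,j}\log(b_aw_{a,j})\le z^2,\ \ \sum_jw_{a,j}=1\text{ for all }a\Big\}.$$
These programs are generally nonconvex. The following algorithm approximates them by convex ones.

**Algorithm 1.**

1. *Influence function estimation.* Make $R_1$ runs under uniform weights, with outputs $H^k$, indices $J_a^k$ and average output $\bar H$. Compute
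$$\hat G_{a,j}=\frac1{R_1}\sum_{k=1}^{R_1}(H^k-\bar H)\big(b_a\mathbf 1\{J_a^k=j\}-1\big).$$
2. *Optimization.* Find a minimizer and a maximizer of $\sum_{a,j}\hat G_{a,j}w_{a,j}$ over $\mathcal U_\alpha$.
3. *Evaluation.* Average $R_2$ new runs under each solution, and output the averages as the lower and upper bounds.

When every $T_i=1$, (1) and Algorithm 1 are exactly the program and the basic algorithm of Lam and Qian (2017). For $T_i>1$ they draw all variates with replacement from the whole sample. Section 4.1 shows why that choice must be changed in large models.

### 3.3. Statistical Guarantees

We say that an interval $[\mathscr L,\mathscr U]$ is *$\varepsilon$-accurate* if
$$\mathbb E(\mathscr L-Z^*-S+z\sigma_I)^2+\mathbb E(\mathscr U-Z^*-S-z\sigma_I)^2\le C\varepsilon^2\sigma_I^2\tag{2}$$
and
$$\big|\mathbb P(\mathscr L\le Z^*\le\mathscr U)-(1-\alpha)\big|\le C\varepsilon^{2/3}.\tag{3}$$
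Our first result needs neither monotonicity nor balanced sample sizes.

**Theorem 1.** *Suppose $s<\infty$, $\sigma_I>0$ and $b\ge2$. The interval (1) is $\varepsilon$-accurate with*
$$\varepsilon=\frac{\sqrt v}{b\sigma_I}+\frac{\kappa}{\sigma_I^2},$$
*which is at most $2/(b\sigma_I)$ if $0\le h\le1$. The output of Algorithm 1 is $(\varepsilon+\varepsilon_{\rm sim})$-accurate, where*
$$\varepsilon_{\rm sim}=\frac{s}{\sigma_I}\Big(\sqrt{M/R_1}+1/\sqrt{R_2}\Big).$$

**Corollary 1.** *For any model with $0\le h\le1$ and any $K\ge1$, the interval $[\mathscr L-K/b,\mathscr U+K/b]$ has coverage at least $1-\alpha-CK^{-1/2}$.*

In a large model, this margin can be far wider than the oracle interval. The following assumptions determine when it can be dropped.

**Assumption 1.** The inputs are real, $0\le h\le1$ and $v>0$. For each $i$, the function $h$ is nondecreasing in every coordinate of $\mathbf X_i$, or nonincreasing in every coordinate of $\mathbf X_i$.

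**Assumption 2.** For some $q\in(0,1/4]$, each $P_i$ is supported on a compact interval and gives mass at least $q$ to each of its two endpoints.

Assumption 2 describes, for example, components that can be failed, fully working, or degraded according to an arbitrary distribution. It excludes uncensored exponential inputs, for which part (i) below applies.

**Theorem 2.** *Suppose Assumption 1 holds, $m\ge2$, and $n_i=n$, $T_i=T$ for all $i$. Define $\varepsilon$ in either of the following ways.*

*(i) If $h$ is an indicator, let*
$$\varepsilon^2=\frac{mT^2}{v^2\,n\log^2m}.$$

*(ii) If Assumption 2 holds, let*
$$\varepsilon^2=\frac{T\log\big(mT/(qv)\big)}{nq\log(1/q)}.$$

*If $\varepsilon\le1/32$, then the interval (1) is $\varepsilon$-accurate and the output of Algorithm 1 is $(\varepsilon+\varepsilon_{\rm sim})$-accurate.*

The theorem makes no assumption on the influence function. For fixed $q$, part (ii) also covers rare events with probabilities as small as $e^{-o(n/T)}$.

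We now state the sense in which these bounds are sharp. Let $m\ge4$, $T$ and $q\in[0,1/4]$ depend on $n$. Let $\mathcal C_n$ be the class of all models $(h,P_1,\ldots,P_m)$ of these dimensions such that $h$ is an indicator, $0.1\le Z^*\le0.9$, and Assumptions 1 and 2 hold. The value $q=0$ means that Assumption 2 is dropped. Define
$$\Theta_n=\min\Big\{\frac{mT^2}{n\log^2m},\ \frac{T\log(mT/q)}{nq\log(1/q)}\Big\},$$
where the second entry is infinite if $q=0$.

A *procedure* is any possibly randomized rule that produces an interval from the data and complete knowledge of $h$. It is *uniformly valid* if its worst coverage over $\mathcal C_n$ has limit inferior at least $1-\alpha$.

**Theorem 3.** *Suppose that $T$ is bounded or that $q$ is constant. The following are equivalent.*

*(a) $\Theta_n\to0$.*

*(b) Uniformly over $\mathcal C_n$, the coverage of (1) tends to $1-\alpha$ and $(\mathscr U-\mathscr L)/(2z\sigma_I)\to1$ in probability.*

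*(c) There are a uniformly valid procedure and a constant $K$ such that $\sup_{\mathcal C_n}\mathbb P(\text{length}>K\sigma_I)\to0$.*

*The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) hold for all sequences $T$ and $q$.*

Under (a), Algorithm 1 also satisfies (b) if $R_1/(m^2Tn)\to\infty$ and $R_2/(mn)\to\infty$. This follows from Theorem 2 and Proposition 4 below. Beyond the thresholds, the EL interval can fail completely.

**Theorem 4.** *Let $T=1$. Suppose that $q=0$ and $m/(n\log^2m)\to\infty$, or that $q>0$ is constant and $(\log m)/n\to\infty$. Then the worst coverage of (1) over $\mathcal C_n$ tends to zero.*

The same thresholds govern the two other standard methods.

**Corollary 2.** *Treat the piles as independent samples and ignore simulation noise. If $\varepsilon\to0$ in Theorem 1 or 2, the delta method and the percentile bootstrap both have endpoints $Z^*+S\pm z\sigma_I+o_p(\sigma_I)$.*

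## 4. Theory behind the Guarantees

### 4.1. Reduction to One Variate per Input

Let $f$ be the average of $h$ over all reorderings within each $\mathbf X_i$. It is a function of $M$ independent coordinates, one per pile, and we write $P_a$ for the law of coordinate $a$. Then $Z(\mathbf w)=\mathbb E_{\mathbf w}f$, where $\mathbb E_{\mathbf w}$ integrates against the product of the weighted piles.

Every square-integrable function $\varphi$ of these coordinates has an orthogonal decomposition $\varphi=\sum_B\varphi_B$ over sets $B$ of piles (Efron and Stein 1981). The component $\varphi_B$ depends only on the coordinates in $B$ and integrates to zero in each of them. We write $\|\cdot\|$ for the $L^2$ norm and $b_B=\prod_{a\in B}b_a$. For a pile $a$ of input $i$ we have $f_a=G_i/T_i$, so
$$\sum_{a,j}\frac{f_a(Y_{a,j})}{b_a}=S,\qquad \sum_a\frac{\|f_a\|^2}{b_a}=\sigma_I^2.$$
Thus splitting and shuffling preserves the input-induced variance.

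It also removes a bias that accumulates under sampling with replacement. Take fair coins as inputs, $T=2$, and $h=m^{-1}\sum_iX_i(1)X_i(2)$. Sampling with replacement gives the estimate $m^{-1}\sum_i\hat p_i^2$, where $\hat p_i$ is the $i$th sample mean. Its bias is $1/(4n)$. Its standard deviation and its range over the EL constraint are both $O((mn)^{-1/2})$, the latter by the bound (6) in the Appendix. Coverage therefore tends to zero once $m/n\to\infty$. With piles, Theorem 2(ii) handles the same model whenever $\log m=o(n)$.

### 4.2. Linearization and Simulation Errors

Define
$$Z_L(\mathbf w)=Z^*+\sum_{a,j}f_a(Y_{a,j})w_{a,j},\qquad \Delta^2=\sum_{|B|\ge2}\frac{2^{|B|}\|f_B\|^2}{b_B}.$$
Under the conditions of Theorem 1, the errors in the procedure are bounded as follows.

**Proposition 1.** $\ \mathbb E\sup_{\mathbf w\in\mathcal U_\alpha}|Z(\mathbf w)-Z_L(\mathbf w)|^2\le C\Delta^2$.

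**Proposition 2.** *The maximum and minimum of $Z_L$ over $\mathcal U_\alpha$ differ from $Z^*+S+z\sigma_I$ and $Z^*+S-z\sigma_I$ by errors with second moments at most $C(\kappa^2/\sigma_I^2+\sigma_I^2/b)$.*

**Proposition 3.** *The outputs of Algorithm 1 differ from $\mathscr L$ and $\mathscr U$ by errors with second moments at most $C(\Delta^2+s^2M/R_1+s^2/R_2)$.*

### 4.3. Consequences of Monotonicity

It remains to compare $\Delta$ with $\sigma_I$. First, a monotone model cannot be degenerate.

**Proposition 4.** *Under Assumption 1, $\sum_i\operatorname{Var}G_i\ge2v^2/m$. If $h$ is also an indicator and $m\ge2$, then $\sum_i\operatorname{Var}G_i\ge cv^2\log^2m/m$.*

Second, under Assumption 2, the interactions are small relative to the linear term even when that term is exponentially small.

**Proposition 5.** *Suppose Assumptions 1 and 2 hold, and let*
$$L=\log\frac{M}{b\sigma_I^2},\qquad \theta=\frac{128L}{bq\log(1/q)}.$$
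*If $\theta\le1/2$, then $\Delta^2\le4\theta\sigma_I^2$.*

The idea is as follows. Raising one coordinate changes $f$ by a nonnegative function of the others. After division by its mean $\delta$, this function is a probability density with relative entropy at most $\log(1/\delta)$. All the other coordinates share this amount of entropy, however many there are. We charge each pairwise interaction to the more influential member of the pair, and the endpoint masses then convert the entropy bound into a variance bound. Applying the result at a randomly perturbed input distribution controls the interactions of all orders at once.

## 5. Extremal Models

The lower bounds combine a large subsystem with very little input uncertainty and a rare event that is hard to estimate.

The large subsystem $h_1$ is the tribes function. It is a parallel arrangement of $2^d$ series systems with $d$ components each. Each component is a fair coin drawn from its own input model. The mean $Z_1$ satisfies $1-Z_1=(1-2^{-d})^{2^d}\in[1/4,1/e]$.

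The rare event $h_2$ is a monotone indicator of other inputs, with mean $Z_2\to0$. We set $h=\max(h_1,h_2)$, and let unused inputs be fair coins. If $\sigma_1^2$ and $\sigma_2^2$ are the input-induced variances of $h_1$ and $h_2$, then
$$Z^*=Z_1+(1-Z_1)Z_2,\qquad \sigma_I^2\le\sigma_1^2+\sigma_2^2.\tag{4}$$
In particular, $0.1\le Z^*\le0.9$ for large $n$. When $T=1$, all the models we use are series-parallel systems.

**Proposition 6.** *Suppose $T$ is bounded or $q$ is constant, and $\Theta_n\not\to0$. For every $K$ there are, along a subsequence, three models in $\mathcal C_n$ with the same $h$ and the following properties. Writing $\mathbb P^k$, $Z^{*k}$ and $\sigma_I^k$ for the data law, target and input-induced standard deviation of model $k\in\{0,1,2\}$,*
$$\chi^2(\mathbb P^1\,\|\,\mathbb P^0)=O(1),\qquad \mathrm{TV}(\mathbb P^1,\mathbb P^2)\le\tfrac12-\alpha,\qquad |Z^{*1}-Z^{*2}|>K\sigma_I^0.\tag{5}$$

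Here $\chi^2$ is the chi-square divergence and TV is the total variation distance.

## 6. Conclusion

For monotone events, one degree of freedom suffices for as long as any method can give uniformly valid intervals of the usual length. Without restrictions on the inputs, the number of input models can exceed the sample size only by a squared logarithm. Once the extreme input values have probability bounded below, it can be almost exponential. We have not determined the exact condition when $T\to\infty$ and $q\to0$ together. We also make no claim that the exponent $2/3$ in (3) or the simulation budgets are optimal.

# Appendix: Proofs of Statements

We abbreviate $\sigma_I$ to $\sigma$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_p$ is the $\ell^p$ norm. A vector indexed by $(a,j)$ is *centered* if it sums to zero over each pile. Let $\hat Z$ be the value of $Z(\mathbf w)$ at uniform weights.

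Write $b_aw_{a,j}=1+u_{a,j}$ and $\psi(x)=2(x-\log(1+x))$. Then $\mathbf w\in\mathcal U_\alpha$ if and only if $u$ is centered and $\sum_{a,j}\psi(u_{a,j})\le z^2$. From $\psi(x)=2\int_0^xy/(1+y)\,dy$ we get
$$\psi(x)\ge\frac{x^2}{1+|x|}\quad(x>-1),\qquad \psi(x)\le x^2+2|x|^3\quad(|x|\le\tfrac12).$$
Every feasible $u$ thus satisfies $|u|^2\le z^2(1+|u|)$, and hence
$$|u|\le r:=z+z^2.\tag{6}$$

## EC.1. Proofs of Results in Section 4.2

**Lemma 1.** *Let $\varphi$ be square integrable. Given the data, regard $\varphi((Y_{a,J_a})_a)$ as a function of independent uniform indices $J_a$, and let $\hat\varphi_A$ be its orthogonal components. Then*
$$\sup_{\mathbf w\in\mathcal U_\alpha}|\mathbb E_{\mathbf w}\varphi|^2\le e^{r^2}\sum_A\frac{\|\hat\varphi_A\|^2}{b_A},\qquad \mathbb E\sum_A\frac{\|\hat\varphi_A\|^2}{b_A}\le\sum_B\frac{2^{|B|}\|\varphi_B\|^2}{b_B}.$$

*Proof.* The likelihood ratio of $\mathbf w$ to the uniform weights is
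$$\prod_a(1+u_{a,J_a})=\sum_A\prod_{a\in A}u_{a,J_a}.$$
Since $u$ is centered, the term indexed by $A$ is orthogonal to every component except $\hat\varphi_A$. Its squared norm is $\prod_{a\in A}|u_a|^2/b_A$. The first claim follows from the Cauchy–Schwarz inequality and
$$\sum_A\prod_{a\in A}|u_a|^2=\prod_a(1+|u_a|^2)\le e^{r^2}.$$

For the second claim, average $\varphi_B$ over the piles in $B\setminus A$, and sum over $B\supseteq A$. The resulting function of $(J_a)_{a\in A}$ has $\hat\varphi_A$ as an orthogonal projection, because sets $B\not\supseteq A$ contribute nothing to $\hat\varphi_A$.

For fixed $(J_a)_{a\in A}$, any two terms of this sum of averages use different sets of observations, so they are orthogonal under the law of the data. Hence
$$\mathbb E\|\hat\varphi_A\|^2\le\sum_{B\supseteq A}\frac{\|\varphi_B\|^2}{b_{B\setminus A}}.$$
Divide by $b_A$ and sum over $A$. ∎

*Proof of Proposition 1.* Apply Lemma 1 to $\varphi=\sum_{|B|\ge2}f_B$, for which $\mathbb E_{\mathbf w}\varphi=Z(\mathbf w)-Z_L(\mathbf w)$. ∎

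*Proof of Proposition 2.* For centered $y$, let $\Psi(y)$ be the maximum of $\langle y,u\rangle$ over feasible $u$. By (6), $0\le\Psi(y)\le r|y|$. We first show that, for $y\ne0$,
$$\big|\Psi(y)-z|y|\big|\le C|y|_4^2/|y|.\tag{7}$$
Normalize $|y|=1$ and put $\beta=|y|_3^3\le|y|_4^2$. If $\beta>(2z)^{-3}$, the claim is immediate. Otherwise $z|y|_\infty\le1/2$. Maximizing over $u$ shows that $2xu\le\psi(u)+\psi(-x)$ for scalars $x<1$ and $u>-1$. Summing with $x=zy_{a,j}$ gives $\Psi(y)\le z+z^2\beta$.

Conversely, $u=ty$ with $t=z/(1+z\beta)$ is feasible, since $\sum\psi(u_{a,j})\le t^2(1+2t\beta)\le z^2$. So $\Psi(y)\ge t\ge z-z^2\beta$, which proves (7).

Using (7) when $|y|\ge\sigma/2$, and $\Psi(y)\le r|y|$ otherwise, we obtain
$$|\Psi(y)-z\sigma|\le C\big(\big||y|-\sigma\big|+|y|_4^2/\sigma\big).\tag{8}$$

Let $\gamma_{a,j}=f_a(Y_{a,j})/b_a$, and obtain $\bar\gamma$ by centering $\gamma$ within each pile. Then $Z_L(\mathbf w)=Z^*+S+\langle\bar\gamma,u\rangle$. The entries of $\gamma$ are independent with mean zero, $\mathbb E|\gamma|^2=\sigma^2$ and $\mathbb E|\gamma|_4^4=\kappa^2$. Therefore
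$$\mathbb E(|\gamma|-\sigma)^2\le\frac{\operatorname{Var}|\gamma|^2}{\sigma^2}\le\frac{\kappa^2}{\sigma^2},\qquad \mathbb E|\gamma-\bar\gamma|^2=\sum_a\frac{\|f_a\|^2}{b_a^2}\le\frac{\sigma^2}{b},\qquad \mathbb E|\bar\gamma|_4^4\le16\kappa^2.\tag{9}$$
Apply (8) to $\bar\gamma$ and to $-\bar\gamma$. ∎

*Proof of Proposition 3.* Let $H$ be the output of a run under uniform weights, and let $\xi_{a,j}=\mathbf 1\{J_a=j\}-1/b_a$. Then $|\xi|^2\le M$. Unconditionally, $H$ has the law of $h$ under the true inputs.

Put $g=\mathbb E[(H-\hat Z)\xi\mid\text{data}]$. With $\varphi=\sum_{|B|\ge2}f_B$ we have $g_{a,j}-\bar\gamma_{a,j}=\hat\varphi_a(j)/b_a$. Lemma 1 gives
$$\mathbb E|g-\bar\gamma|^2\le\Delta^2.\tag{10}$$

The objective in Step 2 equals $\langle\tilde g,u\rangle$, where
$$\tilde g=\frac1{R_1}\sum_k(H^k-\hat Z)\xi^k-(\bar H-\hat Z)\bar\xi.$$
Given the data, the first term has mean $g$ and total variance at most $M\operatorname{Var}(H\mid\text{data})/R_1$. The same quantity bounds the second moment of the second term. Hence $\mathbb E|\tilde g-g|^2\le4Mv/R_1$.

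By (6), (10) and Proposition 1, the uniform distance between $Z(\mathbf w)$ and $Z^*+S+\langle\tilde g,u\rangle$ over $\mathcal U_\alpha$ has second moment at most $C(\Delta^2+Mv/R_1)$. The values of $Z$ at the solutions of Step 2 are within twice this distance of $\mathscr L$ and $\mathscr U$.

Finally, the likelihood ratio of any feasible $\mathbf w$ has second moment at most $e^{r^2}$. By the Cauchy–Schwarz inequality, the variance of a run under $\mathbf w$ is at most $C\,\mathbb E[(H-Z^*)^4\mid\text{data}]^{1/2}$. This bound has expectation at most $Cs^2$, so Step 3 contributes at most $Cs^2/R_2$. Since $v\le s^2$, the result follows. ∎

## EC.2. Proofs of Results in Section 4.3

By reflecting inputs, we may assume that $h$, and hence $f$, is nondecreasing. Under Assumption 2 we rescale each input's interval to $[0,1]$.

*Proof of Proposition 4.* Put $W=\sum_i\operatorname{Var}G_i$. Let $h^{(i,t)}$ be the output after $X_i(t)$ is resampled. Given the old and new values of that variate, $h-h^{(i,t)}$ has a fixed sign, which is the same for all $t$. The Efron–Stein inequality and $|h-h^{(i,t)}|\le1$ give
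$$v\le\frac12\sum_{i,t}\mathbb E|h-h^{(i,t)}|=\frac12\sum_i\mathbb E|G_i(X_i)-G_i(X_i')|\le\sqrt{mW/2},$$
where $X_i,X_i'$ are independent with law $P_i$. This proves the first claim.

For the second, generate each $X_i(t)$ from a uniform variable $U_{i,t}$ by inversion. We use Proposition 2 in the arXiv version of Keller (2011). It states that, for a universal $K_0$, every indicator $h$ on a unit cube with Lebesgue measure satisfies
$$\operatorname{Var}h\le K_0\sum_k\frac{I_k}{\log_2(4/(3I_k))}.$$
Here $I_k$ is the expected binary entropy, in bits, of the mean of $h$ along the $k$th coordinate.

Along each coordinate, our $h$ has the form $\mathbf 1\{u>p\}$ almost everywhere, and $\int_p^1\log_2\frac u{1-u}\,du$ is the binary entropy of $p$. Thus $I_{i,t}=\mathbb E[h\log_2(U_{i,t}/(1-U_{i,t}))]$. The logarithmic factor has mean zero and finite variance, so the Cauchy–Schwarz inequality gives
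$$I_i:=\sum_tI_{i,t}\le C\sqrt{\operatorname{Var}G_i}.$$

Note that $I_{i,t}\le\min(1,I_i)$. If $I_i\le m^{-1/2}$, input $i$ contributes at most $CI_i/\log m$ to Keller's sum. Otherwise it contributes at most $CI_i\le C\sqrt m\,I_i^2$. Hence
$$v\le C\sqrt{mW}/\log m+C\sqrt m\,W.$$
So either $W\ge cv^2\log^2m/m$ or $W\ge cv/\sqrt m$. The second bound implies the first, with a different constant, because $v\le1$ and $\log^2m\le C\sqrt m$. ∎

The next lemma is the pairwise inequality behind Proposition 5. Let $Q=\prod_aQ_a$ be a product probability measure on $[0,1]^M$ with $Q_a\ge P_a/2$ for all $a$. Let $e_a(x)$ be the $Q$-integral of $f$ with coordinate $a$ fixed at $x$. Define $e_{ak}(x,y)$ likewise for two distinct coordinates. Put
$$V_a=\operatorname{Var}_{P_a}(e_a),\qquad D_{ak}=\big\|(\mathrm{Id}-P_a)(\mathrm{Id}-P_k)e_{ak}\big\|_{L^2(P_a\times P_k)}^2,$$
where $P_a$ also denotes integration over coordinate $a$.

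**Lemma 2.** *Under Assumptions 1 and 2, for every $a$ and every $L\ge1$,*
$$\sum_{k\ne a:\ V_k\le V_a}D_{ak}\le\frac{32L}{q\log(1/q)}\big(V_a+e^{-2L}\big).$$

*Proof.* Fix $x>x'$. Let $F$ be the increase in $f$ when coordinate $a$ moves from $x'$ to $x$. It is a function of the other coordinates with values in $[0,1]$. Its $Q$-mean is $\delta=e_a(x)-e_a(x')$, and its mean with coordinate $k$ fixed at $y$ is $F_k(y)=e_{ak}(x,y)-e_{ak}(x',y)$.

**Step one: a uniform bound on $F_k$.** Suppose $V_k\le V_a$. By monotonicity, $F_k(y)\le e_{ak}(x,1)-e_{ak}(x',0)$. For any $x''$, the right side equals
$$[e_{ak}(x,1)-e_{ak}(x'',1)]+[e_{ak}(x'',1)-e_{ak}(x'',0)]+[e_{ak}(x'',0)-e_{ak}(x',0)].$$

The function $e_{ak}(x,\cdot)-e_{ak}(x'',\cdot)$ has constant sign, and $Q_k(\{1\})\ge q/2$. So the first bracket is at most $(2/q)|e_a(x)-e_a(x'')|$. In the same way, the third is at most $(2/q)|e_a(x'')-e_a(x')|$.

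The middle bracket is nonnegative and $P_a\le2Q_a$, so its mean over $x''\sim P_a$ is at most $2(e_k(1)-e_k(0))$. The endpoint masses give $V_k\ge q(e_k(1)-e_k(0))^2/2$. This mean is therefore at most $2\sqrt{2V_a/q}\le(2/q)\sqrt{V_a}$.

Integrating over $x''\sim P_a$ yields
$$0\le F_k\le\Lambda:=\frac2q\big(\omega(x)+\omega(x')+\sqrt{V_a}\big),\qquad \omega(x):=\int|e_a(x)-e_a(x'')|\,P_a(dx'').$$
The triangle inequality also gives $\delta\le q\Lambda/2$.

**Step two: entropy.** Suppose $\delta>0$. For $0\le t\le\Lambda$, Taylor's formula gives
$$t\log\frac t\delta-t+\delta=(t-\delta)^2\int_0^1\frac{(1-\lambda)\,d\lambda}{\delta+\lambda(t-\delta)}\ge\frac{(t-\delta)^2}{2\Lambda}\int_0^{1/2}\frac{d\lambda}{q/2+\lambda}\ge\frac{(t-\delta)^2\log(1/q)}{2\Lambda}.$$
Since $P_k\le2Q_k$, it follows that
$$\operatorname{Var}_{P_k}(F_k)\le\frac{4\Lambda}{\log(1/q)}\int F_k\log\frac{F_k}\delta\,dQ_k.$$

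Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Applied to the density $F/\delta$, this gives
$$\sum_{k\ne a}\int F_k\log\frac{F_k}\delta\,dQ_k\le\int F\log\frac F\delta\,dQ\le\delta\log\frac1\delta\le L\delta+e^{-L}.$$
Consequently
$$\sum_{k\ne a:\ V_k\le V_a}\operatorname{Var}_{P_k}(F_k)\le\frac{4\Lambda(L\delta+e^{-L})}{\log(1/q)}.\tag{11}$$
If $\delta=0$, the left side vanishes. By symmetry, (11) holds for all $x,x'$ with $\delta=|e_a(x)-e_a(x')|$.

**Step three: averaging.** Draw $x,x'$ independently from $P_a$. Then $D_{ak}=\frac12\mathbb E\operatorname{Var}_{P_k}(F_k)$. Also $\mathbb E\delta^2=2V_a$ and $\mathbb E\omega(x)^2\le2V_a$, so $(\mathbb E\Lambda^2)^{1/2}\le8\sqrt{V_a}/q$. By (11) and the Cauchy–Schwarz inequality, the sum in the lemma is at most
$$\frac{16}{q\log(1/q)}\big(\sqrt2\,LV_a+\sqrt{V_a}\,e^{-L}\big)\le\frac{32L}{q\log(1/q)}\big(V_a+e^{-2L}\big).\qquad∎$$

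*Proof of Proposition 5.* Since $b\sigma^2\le\operatorname{Var}f\le1/4$, we have $L\ge1$. The condition $\theta\le1/2$ then implies $b\ge8$.

Put $\rho_a=2/b_a\le1/4$ and $\rho_B=\prod_{a\in B}\rho_a$. Draw independent $Y_a\sim P_a$, and let
$$Q_a=(1-\sqrt{\rho_a})P_a+\sqrt{\rho_a}\,\delta_{Y_a},$$
where $\delta_{Y_a}$ is a point mass. Every realization satisfies $Q_a\ge P_a/2$.

Charge each pair of coordinates to a member with the larger value of $V$. Lemma 2, the bound $\rho_k\le2/b$, and $\sum_a\rho_ae^{-2L}\le(2M/b)e^{-L}=2\sigma^2$ give
$$\sum_{a\ne k}\rho_a\rho_kD_{ak}\le\theta\Big(\sum_a\rho_aV_a+2\sigma^2\Big),\tag{12}$$
where the left sum is over ordered pairs.

Integrating $f_B$ against $Q_a$, for $a\in B$, substitutes $Y_a$ for that coordinate and multiplies by $\sqrt{\rho_a}$. Orthogonality therefore yields
$$\mathbb EV_a=\sum_{B\ni a}\rho_{B\setminus\{a\}}\|f_B\|^2,\qquad \mathbb ED_{ak}=\sum_{B\ni a,k}\rho_{B\setminus\{a,k\}}\|f_B\|^2.$$
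So the left side of (12) has the finite expectation $\Gamma=\sum_B|B|(|B|-1)\rho_B\|f_B\|^2$, and
$$\mathbb E\sum_a\rho_aV_a=\sum_B|B|\rho_B\|f_B\|^2\le2\sigma^2+\Gamma.$$
Taking expectations in (12) gives $\Gamma\le\theta(4\sigma^2+\Gamma)$, so $\Gamma\le8\theta\sigma^2$. Finally, $\Delta^2\le\Gamma/2$. ∎

## EC.3. Proofs of Results in Section 5

We first record a property of $h_1$. Keep each coin with probability $\rho$ and resample it otherwise. The covariance between the old and new outputs is
$$\begin{aligned}\sum_{B\ne\emptyset}\rho^{|B|}\|(h_1)_B\|^2&=\big(1-2^{1-d}+4^{-d}(1+\rho)^d\big)^{2^d}-\big(1-2^{1-d}+4^{-d}\big)^{2^d}\\&\le2^{-d}\big((1+\rho)^d-1\big).\end{aligned}\tag{13}$$
Dividing by $\rho$ and letting $\rho\to0$ gives $\sigma_1^2\le d2^{-d}/n$.

*Proof of Proposition 6.* Pass to a subsequence on which $\Theta_n$ is bounded below. Constants in this proof may depend on that subsequence. Take the largest $d$ with $d2^d\le m/2$. Then
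$$\sigma_1^2\le\frac{C\log^2m}{mn}\le C(mn)^{-1/2}.\tag{14}$$

The three models differ only in a Bernoulli parameter used by $h_2$. For $N$ observations, the divergence of parameter $p'$ from parameter $p$ satisfies
$$1+\chi^2\le\exp\Big(\frac{N(p'-p)^2}{p(1-p)}\Big),\qquad \mathrm{TV}\le\tfrac12\sqrt{\chi^2}.\tag{15}$$
Fix $\eta>0$ with $\sqrt{e^{2\eta^2}-1}\le1-2\alpha$. Along a further subsequence, $nq$ is bounded or tends to infinity.

**Case one: $nq$ is bounded.** Let $h_2$ be the maximum of $\nu=\min(T,\lfloor n^{3/4}\rfloor)$ draws from one Bernoulli$(\lambda/n)$ input. For fixed $\lambda\ge\lambda_0:=1+\sup nq$, the model is in $\mathcal C_n$ for large $n$. Moreover,
$$Z_2=(1+o(1))\lambda\nu/n,\qquad \sigma_2^2\le\lambda\nu^2/n^2.$$
We also have $\sigma_1\le C\nu/n$. This follows from (14) and the first entry of $\Theta_n$ if $\nu=T$, and from (14) alone otherwise.

Use the parameters $\lambda_0$, $\lambda$ and $\lambda+\eta\sqrt\lambda$ for models 0, 1 and 2. By (15), the first two conditions in (5) hold. By (4), $\sigma_I^0\le C\nu/n$, while the targets of models 1 and 2 differ by at least $(1/4-o(1))\eta\sqrt\lambda\,\nu/n$. A large fixed $\lambda$ gives the third condition.

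**Case two: $nq\to\infty$.** Let $h_2$ indicate that $\ell=kg$ disjoint majority votes all succeed. Each of $k$ Bernoulli inputs supplies $g$ votes. Each vote uses an odd number $\nu$ of draws, with $g\nu\le T$. The common Bernoulli parameter is
$$p_t=p+t\sqrt{p(1-p)/(kn)}.$$
Let $\mu(x)$ be the success probability of one vote at parameter $x$. We will choose the parameters so that $\mu(p)=p\in[2q,1/2]$, $k\le m/2$, $\ell\to\infty$,
$$p^\ell\ge(mn)^{-1/4},\qquad \tau:=\ell\mu'(p)\sqrt{\frac{1-p}{pkn}}\asymp1,\tag{16}$$
and $\mu'/\mu'(p)\to1$ uniformly on $[p,p_t]$ for each fixed $t\ge0$.

Granting this, $p_t/p\to1$ and the models are in $\mathcal C_n$ for large $n$. Also $\mu(p_t)/p=1+(1+o(1))\tau t/\ell$, so
$$Z_2=p^\ell e^{\tau t+o(1)}.$$
At $t=0$ we have $\sigma_2^2=k\big(gp^{\ell-1}\mu'(p)\big)^2p(1-p)/n=\tau^2p^{2\ell}$. By (4), (14) and (16), $\sigma_I^0\le Cp^\ell$.

Use the values $0$, $t$ and $t+\eta$ for the three models. Again (15) gives the first two conditions in (5). The targets of models 1 and 2 differ by at least $(1/4-o(1))p^\ell e^{\tau t}(e^{\tau\eta}-1)$, so a large fixed $t$ gives the third. It remains to choose the parameters.

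*Suppose $T$ is bounded.* The second entry of $\Theta_n$ gives $\log m\ge c_0nq\log(1/q)$ for some $c_0>0$ and all large $n$. Take $p=2q$, $g=\nu=1$ and $k=\lfloor c_0nq/4\rfloor$. Then $\mu(x)=x$, $k\le\frac14\log m$, $p^\ell\ge m^{-1/4}$ and $\tau^2=\ell(1-p)/(np)\asymp1$.

*Suppose $q>0$ is constant.* Since $T\le n$, the second entry of $\Theta_n$ gives $T\log(mn)\ge cn$. Take $p=1/2$ and
$$\ell_0=\big\lfloor\min\{n,\tfrac14\log_2(mn)\}\big\rfloor,\qquad T_0=\min\{T,\lceil n/\ell_0\rceil\}.$$
Then $\ell_0\to\infty$ and $\ell_0T_0\asymp n$.

- If $T_0\ge\ell_0$, take $k=1$, $g=\ell_0$, and the largest odd $\nu\le T_0/\ell_0$.
- If $T_0<\ell_0$, take $\nu=1$, $g=T_0$ and $k=\lfloor\ell_0/T_0\rfloor$. Here $\ell_0\ge c\sqrt n$, which forces $m\ge n$ for large $n$. Hence $k\le\frac12\log_2m\le m/2$.

In both cases $\ell_0/2\le\ell\le\ell_0$ and $kg^2\nu\asymp n$. For a majority vote,
$$\mu'(x)=\mu'(\tfrac12)\big(1-4(x-\tfrac12)^2\big)^{(\nu-1)/2},\qquad \mu'(\tfrac12)=\nu\binom{\nu-1}{(\nu-1)/2}2^{1-\nu}\asymp\sqrt\nu.$$
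Thus $\tau^2\asymp kg^2\nu/n\asymp1$, and (16) holds. The condition on $\mu'$ follows from $\nu/(kn)\asymp\ell^{-2}\to0$. ∎

## EC.4. Proofs of Results in Section 3.3

*Proof of Theorem 1.* Let $\varepsilon_0=\Delta/\sigma+\kappa/\sigma^2+b^{-1/2}$. Propositions 1 and 2 give (2) with $\varepsilon_0$.

The independent summands of $S$ have third absolute moments adding to at most $\sigma\kappa$. By the Berry–Esseen theorem, the distribution function of $S/\sigma$ is within $C\kappa/\sigma^2$ of the standard normal one. By (2), outside an event of probability $C\varepsilon_0^2/\eta^2$, both endpoints are within $\eta\sigma$ of $Z^*+S\pm z\sigma$. The coverage error is therefore at most
$$C\big(\varepsilon_0+\eta+\varepsilon_0^2/\eta^2\big).$$
Taking $\eta=\varepsilon_0^{2/3}$ proves (3) when $\varepsilon_0\le1$, and (3) is trivial otherwise.

So (1) is $\varepsilon_0$-accurate. By Proposition 3 and the same argument, Algorithm 1 is $(\varepsilon_0+\varepsilon_{\rm sim})$-accurate.

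For $b\ge2$ we have $\Delta^2\le4v/b^2$ and $\sigma^2\le v/b$, so $\varepsilon_0\le3\varepsilon$. If $0\le h\le1$, then $v\le1/4$, and $|G_i|\le T_i$ gives $\kappa\le\sigma/b$. ∎

*Proof of Corollary 1.* If $b\sigma\ge K^{3/4}$, then $b\ge4$ because $\sigma^2\le1/(4b)$, and Theorem 1 applies with $\varepsilon\le2K^{-3/4}$. Otherwise, note that $\hat Z\in[\mathscr L,\mathscr U]$ is unbiased, with variance
$$\sum_{B\ne\emptyset}\|f_B\|^2/b_B\le\sigma^2+b^{-2}\le2K^{3/2}/b^2.$$
Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 2.* For (i), the condition $\varepsilon\le1/32$ implies $b\ge2$. Proposition 4 gives $1/(b\sigma)\le C\varepsilon$, so Theorem 1 applies.

For (ii), Proposition 4 gives $b\sigma^2\ge2v^2/(mT)$. Hence $L\le2\log(mT/v)$ and $\theta\le256\varepsilon^2\le1/2$. Proposition 5 yields $\Delta\le32\varepsilon\sigma$.

Since $G_i$ is monotone with mean zero, the endpoint masses give
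$$\sup G_i^2\le2\operatorname{Var}(G_i)/q\le2n\sigma^2/q.$$
Therefore $\kappa^2/\sigma^4\le2/(nq)\le2\varepsilon^2$. Also $1/b\le\varepsilon^2$. Thus $\varepsilon_0\le C\varepsilon$, and the proof of Theorem 1 applies. ∎

*Proof of Theorem 3.* On $\mathcal C_n$ we have $v\ge0.09$, so one part of Theorem 2 has $\varepsilon^2\le C\Theta_n$. Then (2) and (3) show that (a) implies (b). Clearly (b) implies (c).

Suppose (a) fails. Fix a uniformly valid procedure and a constant $K$, and take the models in Proposition 6. Under $\mathbb P^1$, the interval contains both $Z^{*1}$ and $Z^{*2}$ with probability at least
$$1-2\alpha-\mathrm{TV}(\mathbb P^1,\mathbb P^2)-o(1)\ge\tfrac12-\alpha-o(1).$$
Call this event $E$. On $E$ the length exceeds $K\sigma_I^0$. By the Cauchy–Schwarz inequality,
$$\mathbb P^0(E)\ge\frac{\mathbb P^1(E)^2}{1+\chi^2(\mathbb P^1\,\|\,\mathbb P^0)},$$
which is bounded away from zero. So (c) fails. ∎

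*Proof of Theorem 4.* Let $Z_1(\mathbf w)$ and $Z_2(\mathbf w)$ be the weighted means of $h_1$ and $h_2$. Then $Z(\mathbf w)\le Z_1(\mathbf w)+Z_2(\mathbf w)$, while (4) gives $Z^*\ge Z_1+Z_2/4$. To obtain $\mathbb P(\mathscr U<Z^*)\to1$, it therefore suffices to arrange that
$$\sup_{\mathcal U_\alpha}|Z_1(\mathbf w)-Z_1|=o_p(Z_2),\qquad \sup_{\mathcal U_\alpha}Z_2(\mathbf w)=o_p(Z_2).\tag{17}$$
By Lemma 1 and (13), the first supremum is $O_p(\delta_n)$, where $\delta_n^2=2^{-d}((1+2/n)^d-1)$.

*The case $q=0$.* Take the largest $d$ with $d2^d\le\min(m,n^2)/2$. Then $\delta_n^2=O(d2^{-d}/n)=o(n^{-2})$. Choose $\lambda_n\to0$ with $n\delta_n=o(\lambda_n)$, and let $h_2$ be one Bernoulli$(\lambda_n/n)$ draw. With probability at least $1-\lambda_n$, its sample contains only zeros, and then $Z_2(\mathbf w)=0$ for all $\mathbf w$. This proves (17).

*The case of constant $q>0$.* Take $\ell=\lfloor\min\{n^2,\frac1{10}\log_2m\}\rfloor$, so that $\ell/n\to\infty$. Let $d=4\ell$, and let $h_2$ be the product of $\ell$ fair coins from distinct inputs. For large $n$ the model uses at most $m$ inputs, and $\delta_n=o(2^{-\ell})=o(Z_2)$.

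Let $\hat p_i$ be the sample means of these $\ell$ coins. With probability at least $1-\ell e^{-n/8}$, all of them are at least $1/4$. Reweighting raises $\hat p_i$ by at most $|u_i|/\sqrt n$. On that event, (6) gives
$$\frac{Z_2(\mathbf w)}{Z_2}\le e^{4r\sqrt{\ell/n}}\prod_i(2\hat p_i).$$

Since $\sqrt{1+y}\le1+y/2-y^2/12$ on $[-1,1]$, we have $\mathbb E\sqrt{2\hat p_i}\le1-1/(12n)$. By Markov's inequality, $\prod_i(2\hat p_i)\le e^{-\ell/(12n)}$ with probability at least $1-e^{-\ell/(24n)}$. This proves (17). ∎

*Proof of Corollary 2.* In either theorem, $\varepsilon\to0$ implies $\varepsilon_0\to0$. By Proposition 1, $\hat Z=Z^*+S+o_p(\sigma)$. The delta-method interval is $\hat Z\pm z|g|$, with $g$ as in (10), and $|g|/\sigma\to1$ in probability by (9) and (10).

Given the data, a bootstrap replicate minus $\hat Z$ has two parts. The linear part is a sum of independent draws from the entries of $\bar\gamma$, with $b_a$ draws from pile $a$. By (9), its variance is $|\bar\gamma|^2=\sigma^2(1+o_p(1))$, and its Berry–Esseen ratio is at most $|\bar\gamma|_4^2/|\bar\gamma|^2=o_p(1)$.

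The remaining part comes from $\varphi=\sum_{|B|\ge2}f_B$. It has conditional mean zero and conditional variance $\sum_{A\ne\emptyset}\|\hat\varphi_A\|^2/b_A$, which is $O_p(\Delta^2)$ by Lemma 1. The bootstrap quantiles are therefore $\hat Z\pm z\sigma+o_p(\sigma)$. ∎
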